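# Implicit Regularizers Exist Only for Time-Warped Mirror Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit bias of gradient descent is commonly described through a regularizer: a data-independent function that training minimizes among all solutions fitting the data. For reparameterized linear models with the square loss, exact regularizers have been derived by showing that gradient flow is a mirror flow, possibly after a warping of time. Which models admit a regularizer has remained an open question. In this paper, we answer it for all analytic parameterizations of predictors in dimension three or more, under generic initialization. Our tool is a minimal form of clean-label poisoning, namely duplicating one training example. If duplication never changes the solution, then gradient flow is locally a time-warped mirror flow, and we give a formula for its regularizer. Otherwise, from almost every initialization, any function minimized by the solutions of gradient flow is constant on a punctured ball around the initial predictor. No continuity is assumed of this function, and ties are allowed. We then classify fully connected linear networks, finding that matrix factorization of every depth is of the second kind.

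## 1 Introduction

When many predictors fit the training data, the optimization algorithm decides which one is returned. A prominent hypothesis, known as *implicit regularization*, is that this decision amounts to minimizing a complexity measure. The measure may depend on the architecture and the initialization, but not on the data. The standard testbed for the hypothesis is gradient flow over a *reparameterized linear model*, whose predictions are linear in the input but not in the parameters. Examples include linear neural networks, matrix factorizations and linear state space models (SSMs).

For the square loss, exact regularizers have been obtained by identifying gradient flow with a mirror flow [1, 7, 8, 11, 19, 20], or with a time-warped mirror flow [3, 18]. Negative results for these models exclude particular candidates, such as norms [10, 14], or particular descriptions of the trajectory [11, 12]. Neither kind excludes a regularizer, which can be any function and constrains only the trajectory's endpoint. Azulay et al. [3] state as an open question the task of finding when a regularizer exists and deriving its form. The same two questions motivate the recent work of Vega et al. [18], which gives sufficient conditions.

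In this paper, we obtain a necessary and sufficient condition. We start from an idea of Slutzky et al. [16]. They proved that correctly labeled examples can ruin the generalization of an SSM, and observed that such *clean-label poisoning* is incompatible with minimization of a data-independent complexity measure. We ask what a model must look like if it resists the mildest attack of this kind, in which the added example is a copy of an existing one.

Our analysis makes three contributions.

1. Resistance to duplication is equivalent to a condition on Lie brackets (Proposition 1). It forces gradient flow to be, locally, a time-warped mirror flow with an explicit potential (Theorem 1).
2. If the condition fails, then from almost every initialization every regularizer is trivial near the initial predictor (Theorem 2). If it fails at the first bracket, a triviality statement also holds far from initialization (Theorem 3).
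3. We decide which case holds for fully connected linear networks (Theorem 4). For matrix factorization at a fixed initialization, this extends impossibility from norms to arbitrary functions. Vardi and Shamir [17] obtained an impossibility of this type for a single ReLU neuron.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $e_i$ for standard basis vectors, and $B_\delta(w)$ for an open ball. A vector field $h$ acts on a function $f$ by directional differentiation, written $hf$. The Lie bracket satisfies $[h,h']f=h(h'f)-h'(hf)$, and $\mathrm{ad}_h h':=[h,h']$. "Analytic" means real analytic, and "almost every" refers to Lebesgue measure. We often use that a non-zero analytic function on a connected open set vanishes only on a null set.

### 2.2 Reparameterized Linear Models

A model is an analytic map $G:\mathbb R^p\to\mathbb R^d$. Parameters $\theta$ realize the predictor $w=G(\theta)$, which maps an input $x\in\mathbb R^d$ to $\langle x,w\rangle$. Define

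$$g_x(\theta):=\nabla_\theta\langle x,G(\theta)\rangle,\qquad K(\theta):=DG(\theta)DG(\theta)^\top ,$$

so that $g_xG=Kx$. We call $\theta$ *regular* if $K(\theta)$ is invertible.

**Assumption 1.** The dimension satisfies $d\ge3$, and some $\theta$ is regular.

This assumption is in force throughout. It implies that almost every $\theta$ is regular.

A training set $S=((x_i,y_i))_{i=1}^n$ may contain repetitions. Its set of interpolators is $V_S:=\{w:\langle x_i,w\rangle=y_i\text{ for all }i\}$. Gradient flow on the loss $\frac12\sum_i(y_i-\langle x_i,G(\theta)\rangle)^2$ reads

$$\dot\theta(t)=g_{v(t)}(\theta(t)),\qquad v(t):=\sum_i\big(y_i-\langle x_i,w(t)\rangle\big)x_i,\qquad w(t):=G(\theta(t)).\tag{1}$$

Averaging the loss would only rescale time. We write $\theta_0$ for the initialization and $w_0:=G(\theta_0)$. If $\theta(t)$ converges to a point of zero loss, we call $\Pi(\theta_0,S):=\lim_t w(t)$ the *solution*.

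Single examples play a special role. Let $\Phi_u$ be the time-one flow of $g_u$, and let $E_\theta(u):=G(\Phi_u(\theta))$. For regular $\theta$ and $u\neq0$, the predictor $E_\theta(u)$ is the solution from $\theta$ on the single example $(u,\langle u,E_\theta(u)\rangle)$ (Lemma 3).

### 2.3 Regularizers

We call $S$ *$\delta$-close* if $V_S$ meets $B_\delta(w_0)$. If $\theta_0$ is regular and $\delta$ is small, every $\delta$-close set has a solution, whatever its size and conditioning (Lemma 1).

**Definition 1.** A function $R:\mathbb R^d\to[-\infty,\infty]$ *explains* gradient flow from $\theta_0$ on a class of training sets if

$$\Pi(\theta_0,S)\in\operatorname*{argmin}_{w\in V_S}R(w)$$

for every $S$ in the class that has a solution. It *locally explains* gradient flow if it does so on the $\delta$-close sets, for some $\delta>0$.

The function may depend on $\theta_0$ in any way. Regularizers $\mathcal R$ on parameter space are covered as well, by setting $R(w):=\inf\{\mathcal R(\theta):G(\theta)=w\}$.

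We call $R$ *trivial* if it is constant on a punctured ball around $w_0$. A trivial function cannot distinguish between the interpolators in that punctured ball.

## 3 Theoretical Analysis

### 3.1 Poisoning by Duplication

**Definition 2.** A pair of inputs $(x,x')$ is *twisted* if there is an iterated Lie bracket $h$ of $g_x$ and $g_{x'}$ such that $Kx$, $Kx'$ and $hG$ are linearly independent at some $\theta$.

The first bracket is easy to compute:

$$[g_x,g_{x'}]G=(g_xK)x'-(g_{x'}K)x.\tag{2}$$

Fix linearly independent inputs $x,x'$, and let $X$ be the $d\times2$ matrix holding them as columns. For $y\in\mathbb R^2$, let $\Pi_0(\theta,y)$ be the solution from $\theta$ on $((x,y_1),(x',y_2))$. Let $\Pi_1$ and $\Pi_2$ be the solutions after duplicating the first and the second example, respectively. A duplicate leaves $V_S$ unchanged, so its label is clean for every teacher consistent with the data.

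By Lemma 2, each regular point lies in an open ball $\Theta$ of regular points with the following property. There is an open ball $Y\supseteq X^\top G(\Theta)$ such that all three maps are analytic on $\Theta\times Y$.

**Proposition 1.** *The maps $\Pi_0,\Pi_1,\Pi_2$ coincide on $\Theta\times Y$ if and only if $(x,x')$ is not twisted. In that case $g_x\Pi_0=g_{x'}\Pi_0=0$.*

*Proof sketch (proof in Appendix B).* A solution map is constant along its own flow. If two flows share a solution map, that map is also constant along the difference of their vector fields. This difference is the gradient contributed by the duplicated example. ∎

### 3.2 Existence of Regularizers

**Theorem 1.** *Suppose no pair is twisted, and let $\theta_0$ be regular. There exist $\delta>0$, a ball $B$ around $w_0$, and an analytic $R_0:B\to\mathbb R$ with $\nabla R_0(w_0)=0$ and $\nabla^2R_0\succ0$, such that for every $\delta$-close $S$:*

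- *gradient flow is a time-warped mirror flow, that is, $\frac{d}{dt}\nabla R_0(w(t))=\lambda(t)v(t)$ with $\lambda(t)>0$; and*
- *the solution is the unique minimizer of $R_0$ on $V_S\cap B$.*

*Moreover, near $\theta_0$ there are unique scalars $c_x(\theta)$, linear in $x$, with $[g_x,g_{x'}]G=c_{x'}Kx-c_xKx'$. The warping is $\lambda(t)=\exp\big(-\int_0^tc_{v(\tau)}(\theta(\tau))\,d\tau\big)$. For small $u$, writing $\theta_s:=\Phi_{su}(\theta_0)$,*

$$R_0(E_{\theta_0}(u))=\int_0^1|g_u(\theta_s)|^2\int_0^s\exp\Big(-\int_0^\tau c_u(\theta_\sigma)\,d\sigma\Big)\,d\tau\,ds.\tag{3}$$

*Proof sketch (proof in Appendix C).* Let $\xi(\theta,\cdot)$ be the local inverse of $E_\theta$. Proposition 1 shows that moving $\theta$ along $g_x$ changes $\xi$ only within the plane spanned by $\xi$ and $x$. Together with the symmetry of $K$, this makes a rescaling of $\xi$ the gradient of a potential $R(\theta,\cdot)$, which satisfies

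$$g_xR=\langle x,\psi(\theta,R)-w\rangle$$

for some function $\psi$. A time-warped mirror flow results if $\psi$ is affine in $R$. The main step shows that any other $\psi$ would generate, through Lie brackets, infinitely many independent variations of $R$. This is impossible with finitely many parameters. ∎

**Theorem 2.** *Suppose $(x,x')$ is twisted. Then for almost every $\theta_0$:*

- *for almost every $y$ near $X^\top w_0$, duplicating one of the examples $(x,y_1)$, $(x',y_2)$ changes the solution; and*
- *every function that locally explains gradient flow from $\theta_0$ is trivial.*

*Proof sketch (proof in Appendix D).* Single examples force a regularizer to be non-decreasing in outward directions from $w_0$. Poisoning forces it to tie two distinct predictors, and hence to be constant on an open region between them. These regions cover a curve that ends at $w_0$. Every predictor near $w_0$ is then sandwiched between two points of the curve. ∎

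#### 3.2.1 Interpretation

**Time warping is the only mechanism.** Extend $R_0$ by $+\infty$ outside $B$. Theorems 1 and 2 then show that the following are equivalent:

1. A non-trivial function locally explains gradient flow, for a non-null set of initializations.
2. From every regular initialization, duplication does not affect the solutions of sufficiently close training sets.
3. No pair is twisted.
4. From every regular initialization, gradient flow is locally a time-warped mirror flow, as in Theorem 1.

Thus, at generic initializations, no technique can produce a non-trivial regularizer for a model that lacks the structure introduced in [3].

**Examples.** Commuting parameterizations [11], including diagonal linear networks, have vanishing brackets and so have no twisted pair. For the diagonal SSM of [16] with input and output matrices fixed to ones, the trainable part of the impulse response is $G_l(a)=\sum_{j=1}^pa_j^l$ for $l=1,\dots,d$. Here $[g_{e_1},g_{e_3}]=3g_{e_2}$, so $(e_1,e_3)$ is twisted whenever $p\ge d\ge3$.

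### 3.3 Predictors Far From Initialization

One might hope for a regularizer that is flat near $w_0$ and informative elsewhere. The next result addresses this possibility. Let $\mathcal D$ be the set of all $u\ne0$ for which $\Phi_u(\theta_0)$ exists, and write $E:=E_{\theta_0}$.

**Theorem 3.** *Let $\theta_0$ be regular. Suppose $Kx$, $Kx'$ and $[g_x,g_{x'}]G$ are linearly independent at $\theta_0$ for some $x,x'$. Let $R$ explain gradient flow from $\theta_0$ on all single-example training sets. Then for almost every $u\in\mathcal D$, the function $R$ is constant on a neighborhood of $E(u)$. If $R$ is continuous, it is constant on all of $E(\mathcal D)$.*

*Proof sketch (proof in Appendix E).* Replacing an example by another that agrees with its solution cannot increase the optimal value of $R$. Under the hypothesis, chains of such replacements connect almost every example to all nearby examples, in both directions. ∎

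### 3.4 Linear Neural Networks

Consider $G(W_1,\dots,W_N)=W_N\cdots W_1$, where $N\ge2$ and $W_j\in\mathbb R^{n_j\times n_{j-1}}$. Inputs are $n_N\times n_0$ measurement matrices. We suppose that $n_0n_N\ge3$ and that all hidden widths are at least $\min\{n_0,n_N\}$. Then $G$ is onto, and Assumption 1 holds by Sard's theorem.

**Theorem 4.**

1. *If $n_N=n_1=1$ or $n_0=n_{N-1}=1$, then no pair is twisted.*
2. *In all other cases some pair is twisted, and the hypothesis of Theorem 3 holds for almost every $\theta_0$. If $n_0,n_N\ge2$, the pair may be taken to observe the entries $(1,1)$ and $(1,2)$. If in addition all $n_j$ are equal, the hypothesis holds at $W_1=\dots=W_N=\alpha I$ for every $\alpha>0$.*
3. *If $N=2$ and $n_1\ge n_0+n_2$, then $E(\mathcal D)=\mathbb R^d\setminus\{w_0\}$ for almost every $\theta_0$. Hence, for almost every $\theta_0$, any function that explains gradient flow on single examples is locally constant around almost every matrix. If it is continuous, it is constant.*

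*Proof sketch (proof in Appendix F).* Padding with zeros reduces the second item to two small architectures, on which we evaluate (2). The other two items follow from direct computations. ∎

Azulay et al. [3] derived regularizers for scalar-output networks with one hidden neuron, and for wider ones under balanced initialization. Chatterji et al. [4] raised the unbalanced and the deeper cases as open directions. Theorem 4 shows that for generic initialization, a second neuron in the first hidden layer already rules out a non-trivial regularizer, at any depth.

## 4 Limitations

Our results have four limitations. First, Theorem 1 is local, and a global regularizer requires further hypotheses, such as those in [11, 18]. Second, Theorem 2 allows a null set of exceptional initializations. This is unavoidable, as the balanced networks of [3] show. Third, we treat exact minimization at a fixed initialization, of any scale. We do not treat approximate minimization, or the limit in which the scale tends to zero. Fourth, we assume an analytic parameterization, the square loss, unrestricted inputs and $d\ge3$. For $d=2$ no pair can be twisted, and our proofs do not apply.

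## 5 Conclusion

We determined which analytic reparameterizations of linear models have an implicit regularizer under generic initialization. The question is decided by two training examples and one duplicate. Models that ignore the duplicate are locally time-warped mirror flows, and the rest have only trivial regularizers. Matrix factorization is among the latter. An exact account of its implicit bias must therefore use more information about the data than the set of interpolators.

## References

[1] E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

[2] S. Arora, N. Cohen, W. Hu and Y. Luo. Implicit regularization in deep matrix factorization. *NeurIPS*, 2019.

[3] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson and D. Soudry. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*, 2021.

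[4] N. Chatterji, P. Long and P. Bartlett. The interplay between implicit bias and benign overfitting in two-layer linear networks. *JMLR*, 2022.

[5] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19, 1991.

[6] A. Dauber, M. Feder, T. Koren and R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*, 2020.

[7] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. *NeurIPS*, 2017.

[8] S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

[9] L. Hurwicz and M. Richter. Ville axioms and consumer theory. *Econometrica*, 47, 1979.

[10] Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.

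[11] Z. Li, T. Wang, J. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*, 2022.

[12] S. Marcotte, G. Peyré and R. Gribonval. Intrinsic training dynamics of deep neural networks. arXiv:2508.07370.

[13] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *Journal of the Mathematical Society of Japan*, 18, 1966.

[14] N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

[15] P. Samuelson. The problem of integrability in utility theory. *Economica*, 17, 1950.

[16] Y. Slutzky, Y. Alexander, N. Razin and N. Cohen. The implicit bias of structured state space models can be poisoned with clean labels. *NeurIPS*, 2025. arXiv:2410.10473.

[17] G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.

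[18] C. Vega, C. Molinari, L. Rosasco and S. Villa. Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040.

[19] B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

[20] C. Yun, S. Krishnan and H. Mobahi. A unifying view on implicit bias in training linear neural networks. *ICLR*, 2021.

[21] R. Zhai, C. Dan, Z. Kolter and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.

## Appendix A: Related Work

The closest general result is that of Li et al. [11]. They show that commuting parameterizations induce mirror flows. They also give a Lie bracket condition that is necessary for trajectories to simulate a mirror flow. The single neuron of [3] has a regularizer without being a mirror flow, so that work does not decide when regularizers exist. Marcotte et al. [12] use brackets and conservation laws to study when the predictor follows a Riemannian flow. Our necessity result assumes only a property of limit points, and derives the structure of trajectories from it.

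For matrix factorization, the nuclear norm conjecture of [7] was questioned in [2] and refuted in [10]. All norms and quasi-norms were excluded in [14]. Broad classes of regularizers were excluded for constructed convex problems in [6], and arbitrary ones for a ReLU neuron in [17]. The latter work uses training sets that share their interpolators but have different solutions, and chains the resulting comparisons. Appendix D follows the same outline. The use of clean labels as a test of complexity minimization comes from [16]. Insensitivity to reweighting is known for linear models and, approximately, for very wide networks [21].

Csiszár [5] characterized, through axioms, rules that select a point from each affine set by minimizing a function. Consumer theory asks similarly whether choices from budget hyperplanes maximize a utility. The idea that non-integrability creates cycles of preference, which we use in Appendix E, is classical there [9, 15].

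## Appendix B: Proof of Proposition 1 (Duplication)

Suppose the three maps equal a common $\Pi$. Write $(r_1,r_2):=y-X^\top G(\theta)$. Restarting gradient flow from a point of its own trajectory does not change the solution. Hence each of the vector fields

$$r_1g_x+r_2g_{x'},\qquad 2r_1g_x+r_2g_{x'},\qquad r_1g_x+2r_2g_{x'}$$

annihilates $\Pi$. Subtracting gives $r_1\,g_x\Pi=r_2\,g_{x'}\Pi=0$. Since $r_1r_2\ne0$ on a dense set, $g_x\Pi=g_{x'}\Pi=0$. Therefore $h\Pi=0$ for every iterated bracket $h$.

Differentiating the identity $\Pi(\theta,X^\top G(\theta))=G(\theta)$ along $h$ gives

$$hG=\partial_y\Pi\cdot X^\top hG.$$

This holds also for $h=g_x$ and $h=g_{x'}$. Thus $Kx$, $Kx'$ and $hG$ lie in the range of the $d\times2$ matrix $\partial_y\Pi$. They are dependent on $\Theta$, and by analyticity on all of $\mathbb R^p$. So the pair is not twisted.

Conversely, suppose the pair is not twisted, and fix $\theta\in\Theta$. We use Nagano's theorem [13]: given a Lie algebra of analytic vector fields, every point lies on a submanifold whose tangent space, at each of its points, is spanned by the values of the algebra.

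Let $O\subseteq\Theta$ be such a submanifold through $\theta$, for the algebra generated by $g_x,g_{x'}$. The differential of $G|_O$ has range $\operatorname{span}\{Kx,Kx'\}$. The map $X^\top$ is injective on this range, because $X^\top KX\succ0$. By the constant rank theorem, $G$ is a function of $X^\top G$ on a compact neighborhood $O'$ of $\theta$ in $O$.

The three flows are tangent to $O$. For $y$ close to $X^\top G(\theta)$, Lemma 1 keeps their trajectories too close to $\theta$ to reach the boundary of $O'$. Their limits thus lie in $O'$ and satisfy $X^\top G=y$, so they realize the same predictor. Analyticity in $y$ extends the equality to all of $Y$. ∎

## Appendix C: Proof of Theorem 1 (Time-Warped Mirror Flow)

Since $DE_\theta(0)=K(\theta)$, the map $(\theta,u)\mapsto(\theta,E_\theta(u))$ is an analytic diffeomorphism on a product of balls around $(\theta_0,0)$. Write its inverse as $u=\xi(\theta,w)$. Then

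$$\xi(\theta,G(\theta))=0,\qquad D_w\xi(\theta,G(\theta))=K(\theta)^{-1}.\tag{4}$$

Below, vector fields act on $\theta$ with $w$ held fixed, and neighborhoods are shrunk as needed.

### C.1 Evolution of the Inverse Map

Define the analytic matrix $L(\theta,u)$ by $L(\theta,u)x:=(g_x\xi)(\theta,E_\theta(u))$.

Fix independent $x,x'$. By Proposition 1, $\Pi_0(\cdot,y)$ is constant along $g_{Xs}$ for every $s\in\mathbb R^2$. Take $\theta$ near $\theta_0$, small $s$, and $y=X^\top E_\theta(Xs)$. The point $\Phi_{Xs}(\theta)$ has zero loss, so

$$\Pi_0(\theta,y)=\Pi_0(\Phi_{Xs}(\theta),y)=E_\theta(Xs).$$

The map $(\theta,s)\mapsto(\theta,y)$ is a local diffeomorphism at $(\theta_0,0)$. Hence $\xi(\theta,\Pi_0(\theta,y))\in\operatorname{span}\{x,x'\}$ for all $(\theta,y)$ near $(\theta_0,X^\top w_0)$.

Apply $g_x$ at fixed $y$, use $g_x\Pi_0=0$, and set $s=(0,t)$. This gives $L(\theta,tx')x\in\operatorname{span}\{x,x'\}$ for $(\theta,t)$ near $(\theta_0,0)$. By analyticity, it holds whenever $(\theta,tx')$ is in the product of balls. We conclude that

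$$L(\theta,u)x\in\operatorname{span}\{x,u\}\qquad\text{for } u\ne0,\ x\notin\mathbb Ru.$$

Fix $u\neq0$, and let $\pi$ be the projection onto $\mathbb R^d/\mathbb Ru$, a space of dimension at least two. Then $\pi Lx=a(x)\pi x$ for scalars $a(x)$. If $\pi x$ and $\pi x'$ are independent, linearity gives $a(x)=a(x+x')=a(x')$. So $a(x)$ does not depend on $x$, and

$$L=aI+ub^\top\tag{5}$$

for a scalar $a$ and a vector $b$.

Both extend analytically to $u=0$. Indeed, for $i\ne j$ the entry $L_{ij}=u_ib_j$ vanishes on $\{u_i=0\}$, so $b_j=L_{ij}/u_i$ is analytic. Then so is $a=L_{11}-u_1b_1$. Applying $g_x$ to the first identity in (4) gives $L(\theta,0)=-I$, so $a=-1$ at $u=0$.

Regard $a$ and $b$ as functions of $(\theta,w)$, and define $\zeta:=-\xi/a$. By (5),

$$g_x\zeta=-x+c_x\zeta,\qquad c_x:=\langle b,x\rangle-(g_xa)/a.\tag{6}$$

The function $c_x(\theta,w)$ is analytic, and linear in $x$. Both identities in (4) hold with $\zeta$ in place of $\xi$.

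### C.2 Existence of a Potential

View $\zeta$ and $x$ as one-forms in the variable $w$, and let $F:=d_w\zeta$. By (6), $g_xF=c_xF+d_wc_x\wedge\zeta$. Therefore

$$\zeta\wedge g_xF=c_x\,\zeta\wedge F.\tag{7}$$

Use $(\theta,\zeta)$ as coordinates. Expand the coefficients of $F$, in the basis $dw_i\wedge dw_j$, as $F=\sum_kF_k$ with $F_k$ homogeneous of degree $k$ in $\zeta$. The symmetry of $K^{-1}$ gives $F_0=0$.

Suppose $k\ge1$ is minimal with $F_k\not\equiv0$. By (6) and the chain rule, $g_xF=-\partial_xF_k+O(|\zeta|^k)$, where $\partial_x$ differentiates in $\zeta$ along $x$. The terms of degree $k$ in (7) give

$$\zeta\wedge\partial_xF_k=0\qquad\text{for all }x.$$

Taking $x=\zeta$ and using Euler's identity yields $\zeta\wedge F_k=0$. Applying $\partial_x$ to this yields $x\wedge F_k=0$ for all $x$. Since $d\ge3$, we get $F_k=0$, a contradiction.

Thus $F=0$. On a product of balls around $(\theta_0,w_0)$, there is an analytic $R(\theta,w)$ with $\nabla_wR=\zeta$ and $R(\theta,G(\theta))=0$.

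### C.3 The Coefficient $c_x$ Does Not Depend on $w$

Equation (6) says that $\nabla_w(g_xR+\langle x,w\rangle)=c_x\nabla_wR$. Near a point where $\zeta\ne0$, take a coordinate box whose coordinates are $\theta$, the value $r=R(\theta,w)$, and $d-1$ further functions. On this box $g_xR+\langle x,w\rangle$ depends only on $(\theta,r)$. So there is an analytic $\mathbb R^d$-valued $\psi$ such that, writing $\psi_x:=\langle x,\psi\rangle$,

$$g_xR=\psi_x(\theta,R)-\langle x,w\rangle,\qquad c_x=\partial_r\psi_x(\theta,R).$$

We will prove that $\psi$ is affine in $r$.

To each bracket expression $h$ in the fields $g_x$, attach a function $P_h(\theta,r,w)$, polynomial in $w$, by

$$P_{g_x}:=\psi_x-\langle x,w\rangle,\qquad P_{[h,h']}:=hP_{h'}-h'P_h+P_h\,\partial_rP_{h'}-P_{h'}\,\partial_rP_h.\tag{8}$$

Here $h$ and $h'$ act at fixed $(r,w)$. The chain rule gives $hR=P_h(\theta,R,w)$. For fixed $\theta$, each $hR$ is a linear combination of the $p$ functions $\partial_{\theta_j}R$. This proves the following statement.

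> $(\ast)$ For fixed $\theta$, any $p+1$ of the functions $P_h(\theta,\cdot,\cdot)$ have a non-trivial linear combination that vanishes on the graph $r=R(\theta,w)$.

**The function $\psi$ is a polynomial in $r$.** Let $\ell:=\langle z,w\rangle$ and $h=\mathrm{ad}_{g_z}^kg_x$, with $k\geq1$. By induction using (8), $P_h$ has degree at most $k$ in $w$, and its part of degree $k$ is

$$(-1)^k\ell^{k-1}\big(\ell\,\partial_r^k\psi_x-\langle x,w\rangle\,\partial_r^k\psi_z\big).$$

Indeed, the case $k=1$ is direct, and each further bracket applies $-\ell\,\partial_r$ to the top part.

Suppose that no $\partial_r^k\psi$ vanishes identically. Avoiding countably many null sets, choose $(\theta,r)$ at which all of them are non-zero. Let $\Gamma$ be the level set $\{w:R(\theta,w)=r\}$ within the box.

For each $k$, choose $z\ne0$ orthogonal to $\partial_r^k\psi$, such that $\ell$ is not the exceptional form of Lemma 4 for $\Gamma$. This is possible because $d-1\ge2$. Choose $x$ with $\partial_r^k\psi_x=1$. The resulting polynomial in $w$ has leading form $\pm\ell^k$. These polynomials have distinct degrees, so by Lemma 4 no non-trivial combination of them vanishes on $\Gamma$. This contradicts $(\ast)$.

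**The degree is at most one.** Suppose $\psi$ has degree $D\ge2$ in $r$, with leading coefficient $\gamma(\theta)\in\mathbb R^d$. Every $P_h$ is now a polynomial in $(r,w)$. Give $r$ weight $1$ and each $w_i$ weight $D$.

By induction using (8), if $h$ involves $n$ generators then $P_h$ has weight at most $n(D-1)+1$. Let $\bar P_h$ be its part of exactly this weight. Since $D\ge2$, the first two terms of the recursion in (8) have lower weight. Hence

$$\bar P_{g_x}=\langle x,\gamma\rangle r^D-\langle x,w\rangle,\qquad\bar P_{[h,h']}=\bar P_h\,\partial_r\bar P_{h'}-\bar P_{h'}\,\partial_r\bar P_h.$$

This recursion involves no derivative in $\theta$.

Fix $\theta$ with $\gamma\ne0$, and let $\Gamma\subset\mathbb R^{1+d}$ be the graph in $(\ast)$. Choose $x$ with $\langle x,\gamma\rangle=1$. Choose $z\ne0$ orthogonal to $\gamma$, such that $\ell=\langle z,w\rangle$ is not exceptional for $\Gamma$.

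Set $h_0:=g_z$ and $h_{j+1}:=\mathrm{ad}_{h_j}^Dg_x$. Then $\bar P_{h_0}=-\ell$. Inductively, $\bar P_{h_j}$ is free of $r$, and

$$\bar P_{h_{j+1}}=(\bar P_{h_j})^D\,\partial_r^D\bar P_{g_x}=D!\,(\bar P_{h_j})^D.$$

So the leading form of $P_{h_j}$ is a non-zero multiple of $\ell^{D^j}$. These forms have distinct weights, and Lemma 4 again contradicts $(\ast)$.

It follows that $\nabla_wc_x=0$ on the box. By analyticity, $c_x=c_x(\theta)$ on the whole product of balls.

### C.4 Completing the Proof

Let $R_0:=R(\theta_0,\cdot)$, on a ball $B$ around $w_0$ where its Hessian is positive definite. By Lemma 1, for small $\delta$ the flow of any $\delta$-close set converges to a solution. It remains, together with its limit, in the neighborhoods above, with $w(t)\in B$.

Define $\lambda$ as in the theorem. For fixed $w$, equations (1) and (6) give $\frac d{dt}\big(\lambda(t)\zeta(\theta(t),w)\big)=-\lambda(t)v(t)$. Hence

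$$\lambda(t)\,\zeta(\theta(t),w)=\nabla R_0(w)-\int_0^t\lambda(\tau)v(\tau)\,d\tau .$$

The left side vanishes at $w=w(t)$, so

$$\nabla R_0(w(t))=\int_0^t\lambda(\tau)v(\tau)\,d\tau.\tag{9}$$

This is the time-warped mirror flow. The right side lies in the span of the training inputs. Thus $\nabla R_0$ at the solution is normal to $V_S$, and strict convexity makes the solution the unique minimizer on $V_S\cap B$.

The derivation of (9) applies equally to the constant choice $v\equiv u$. Pairing (9) with $\dot w=Ku$ and integrating gives (3).

Finally, apply $g_x$ to $K^{-1}=\nabla_w^2R(\theta,G(\theta))$. By (6), $g_x(K^{-1})=c_xK^{-1}+\nabla_w^3R[Kx]$. Therefore

$$(g_xK)x'=-c_xKx'-K\,\nabla_w^3R[Kx,Kx'].$$

The last term is symmetric in $x,x'$, so (2) gives $[g_x,g_{x'}]G=c_{x'}Kx-c_xKx'$. This identity determines $c_x$, since $K$ is invertible. ∎

## Appendix D: Proof of Theorem 2 (Triviality)

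### D.1 Poisoning

Let $\Delta:=|\Pi_1-\Pi_0|^2+|\Pi_2-\Pi_0|^2$. By Proposition 1, this is a non-zero analytic function on each $\Theta\times Y$. By Fubini's theorem, for almost every $\theta_0\in\Theta$ we have $\Delta(\theta_0,y)\ne0$ for almost every $y\in Y$. Countably many balls $\Theta$ cover the regular points, which proves the first item.

Fix such a $\theta_0$, and normalize so that $w_0=0$ and $K(\theta_0)=I$ (Appendix G). Write $E:=E_{\theta_0}$ and $\xi:=E^{-1}$. Let $R$ explain gradient flow on $\delta$-close sets. Shrink $\delta$ so that $\xi$ is defined on $B_\delta(0)$ and $\|D\xi-I\|\le\frac14$ there. In particular, $|\xi(z)-z|\le|z|/4$.

For $0<|z|<\delta$, define the hyperplane $H(z):=\{w:\langle\xi(z),w-z\rangle=0\}$. It does not contain $0$. By Lemma 3,

$$R(z)\le R(w)\qquad\text{for all }w\in H(z).\tag{10}$$

Let $U:=B_{\delta/4}(0)\setminus\{0\}$.

### D.2 Monotonicity

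**Claim 1.** *If $z,w\in U$ and $\langle\xi(z),w-z\rangle\ge0$, then $R(z)\le R(w)$.*

*Proof.* Move a point $m$ along a segment in $H(z)$, from $z$ to a point of norm $\delta/2$. The quantity $\langle\xi(m),w-m\rangle$ starts non-negative. At the end it is at most $\frac54|m||w|-\frac34|m|^2<0$. So $w\in H(m)$ for some $m$ on the segment, and (10) gives $R(z)\le R(m)\le R(w)$. ∎

**Claim 2.** *If $z,w\in U$ and $|w|\ge125|z|$, then $R(z)\le R(w)$.*

*Proof.* Suppose first that $|w|\ge5|z|$ and that the angle between $z$ and $w$ is at most $\pi/3$. Then $\langle\xi(z),w-z\rangle\ge\frac14|z||w|-\frac54|z|^2\ge0$, and Claim 1 applies. The general case takes three such steps. ∎

### D.3 Poisoning Creates Flat Regions

**Claim 3.** *Let $m\in U$. Let $q$ be a continuous map from a neighborhood of $m$ into $U$, such that $q(z)\in H(z)$ and $R(q(z))\le R(z)$ for all $z$. If $q(m)\ne m$, then $R$ is constant near $m$.*

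*Proof.* The vector $e:=q(m)-m$ is non-zero and orthogonal to $\xi(m)$. Let $z:=m-\epsilon e-\epsilon^{3/2}\xi(m)$. As $\epsilon\downarrow0$,

$$\langle\xi(z),m-z\rangle=\epsilon^{3/2}|\xi(m)|^2+O(\epsilon^2).$$

Using $q(z)\in H(z)$, we also have

$$\langle\xi(m),q(z)-m\rangle=\langle\xi(m)-\xi(z),q(z)-m\rangle-\langle\xi(z),m-z\rangle=\epsilon\langle D\xi(m)e,e\rangle+o(\epsilon).$$

Fix $\epsilon$ so small that both quantities are positive. With $z$ fixed, they stay positive when $m$ is replaced by any nearby $m'$. Claim 1 then gives $R(z)\le R(m')\le R(q(z))\le R(z)$. ∎

### D.4 Completing the Proof

The map $s\mapsto X^\top E(Xs)$ is a local diffeomorphism at $0\in\mathbb R^2$. So $f(s):=\Delta(\theta_0,X^\top E(Xs))$ is a non-zero analytic function near $0$. Choose $s$ with $s_1\ne0$ at which the lowest-order homogeneous part of $f$ does not vanish. For a sufficiently small $t_0$, we have $f(ts)\ne0$ for all $t\in(0,t_0]$. Define the curve $m(t):=E(tXs)$.

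Fix $t\in(0,t_0]$ and write $m=m(t)$. For $z$ near $m$, set

$$x(z):=x+\frac{\xi(z)-\xi(m)}{ts_1},\qquad S(z):=\big((x(z),\langle x(z),z\rangle),\ (x',\langle x',z\rangle)\big).$$

Then $\xi(z)=ts_1x(z)+ts_2x'$, and so $z\in V_{S(z)}\subseteq H(z)$.

Since $f(ts)\ne0$, the set $S(m)$ and its two duplicated versions do not all have the same solution. Pick a version whose solution differs from $m$. Let $q(z)$ be the solution on the same version of $S(z)$.

For small $t_0$, Lemma 2 shows that $q$ is continuous near $m$ with values in $U$. It satisfies $q(z)\in V_{S(z)}\subseteq H(z)$. It also satisfies $R(q(z))\le R(z)$, because $R$ explains gradient flow and $z\in V_{S(z)}$. By Claim 3, $R$ is constant near $m(t)$.

Hence $R$ takes a single value $c$ on the connected curve $m((0,t_0])$. Let $0<|w|\le|m(t_0)|/125$, and choose $t$ with $125|m(t)|\le|w|$. Claim 2 gives

$$c=R(m(t))\le R(w)\le R(m(t_0))=c.$$

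So $R$ is trivial. ∎

## Appendix E: Proof of Theorem 3 (Far From Initialization)

Normalize so that $w_0=0$ and $K(\theta_0)=I$. The set $\mathcal D\cup\{0\}$ is open and star-shaped about $0$, so $\mathcal D$ is connected.

### E.1 The Space of Examples

The function $t\mapsto\langle u,E(tu)\rangle$ has positive derivative. Hence $(u,t)\mapsto(u,\langle u,E(tu)\rangle)$ is an analytic diffeomorphism from $\{t>0,\ tu\in\mathcal D\}$ onto an open set $\mathcal H\subset\mathbb R^d\times\mathbb R$.

For $(u,y)\in\mathcal H$, define $\pi(u,y):=E(tu)$ and $\rho:=R\circ\pi$. By Lemma 3, $\rho(u,y)$ is the minimum of $R$ on $\{w:\langle u,w\rangle=y\}$. Consider a step

$$(u,y)\longmapsto\big(u+e,\ y+\langle e,\pi(u,y)\rangle\big)\tag{11}$$

between points of $\mathcal H$. The new hyperplane contains $\pi(u,y)$, so the step does not increase $\rho$.

The steps (11) are exactly the Euler steps for combinations of the vector fields $Z_i:=\partial_{u_i}+\pi_i\,\partial_y$. Their brackets have the form $[Z_i,Z_j]=A_{ij}\,\partial_y$.

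### E.2 Local Constancy

We claim that if $A_{ij}\ne0$ at a point $\bar q\in\mathcal H$, then $\rho$ is constant near $\bar q$.

For small $s>0$ and $\sigma\in[-s,s]$, consider the closed path in $u$ with successive displacements $\sigma e_i$, $se_j$, $-\sigma e_i$, $-se_j$. Lift it to $\mathcal H$ along the fields $Z$, starting at $\bar q$. The coordinate $y$ changes by $\sigma sA_{ij}(\bar q)+O(s^3)$. Fix $s$ so that all these lifts stay in $\mathcal H$ and the changes at $\sigma=\pm s$ have opposite signs.

Let $(u_1,y_1)$ and $(u_2,y_2)$ be sufficiently close to $\bar q$. Starting from $(u_1,y_1)$, lift the closed path followed by the segment from $u_1$ to $u_2$. By continuity, the final values of $y$ at $\sigma=\pm s$ lie strictly on opposite sides of $y_2$.

Replace each of the five sides by $n$ equal steps of the form (11). Euler's method converges uniformly in $\sigma$. For large $n$, all steps therefore stay in $\mathcal H$, and the two strict inequalities persist. The final value is continuous in $\sigma$, so some $\sigma$ gives a chain that ends exactly at $(u_2,y_2)$.

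Thus $\rho(u_2,y_2)\le\rho(u_1,y_1)$. Exchanging the two points proves the claim.

### E.3 Genericity

The fields $Z_i$ span the kernel of $\eta:=dy-\langle\pi,du\rangle$, and $d\eta(Z_i,Z_j)=-A_{ij}$. So some $A_{ij}$ is non-zero wherever $\eta\wedge d\eta\ne0$. The pullback of $\eta$ under $u\mapsto(u,\langle u,E(u)\rangle)$ is $\omega:=\langle u,dE\rangle$. Consequently, $R\circ E$ is locally constant wherever $\omega\wedge d\omega\ne0$.

We have $E(u)=u+\frac12(g_uK)u+O(|u|^3)$, with derivatives of $K$ evaluated at $\theta_0$. By the symmetry of $K$ and (2),

$$d\omega(x,x')=\langle x,DE\,x'\rangle-\langle x',DE\,x\rangle=-\tfrac12\big\langle u,[g_x,g_{x'}]G\big\rangle+O(|u|^2).$$

By hypothesis, some unit vector $z$ orthogonal to $x$ and $x'$ has $\beta:=\langle z,[g_x,g_{x'}]G\rangle\ne0$. At $u=tz$,

$$(\omega\wedge d\omega)(z,x,x')=-\tfrac12\beta t^2+O(t^3).$$

So the analytic form $\omega\wedge d\omega$ is non-zero almost everywhere on $\mathcal D$. The same holds for $\det DE$, and $E$ is locally open where this determinant is non-zero. This proves the first assertion.

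Suppose now that $R$ is continuous. In any ball contained in $\mathcal D$, take two points where $\omega\wedge d\omega\ne0$. The segment between them contains finitely many zeros of this form, so $R\circ E$ is constant along it. Such points are dense, so $R\circ E$ is constant on the ball. By connectedness it is constant on $\mathcal D$. ∎

## Appendix F: Proof of Theorem 4 (Linear Networks)

Transposing all matrices and reversing their order preserves the problem. So whenever $\min\{n_0,n_N\}=1$, we may assume $n_N=1$.

### F.1 One Neuron in the First Layer

If $n_N=n_1=1$, then $G=c(\varphi)u$, where $u=W_1^\top$ and the scalar $c(\varphi)$ is the product of the other layers. Here $g_x=(cx,\langle x,u\rangle\nabla c)$, and

$$[g_x,g_{x'}]=\big(|\nabla c|^2(\langle x,u\rangle x'-\langle x',u\rangle x),\,0\big).$$

Where $c\ne0$, this equals $c^{-1}|\nabla c|^2(\langle x,u\rangle g_{x'}-\langle x',u\rangle g_x)$. On that dense open set, all iterated brackets therefore lie in the span of $g_x$ and $g_{x'}$. By continuity, no pair is twisted.

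### F.2 All Other Architectures

Write $W_{>j}:=W_N\cdots W_{j+1}$ and $W_{<j}:=W_{j-1}\cdots W_1$. For a measurement $M$, the $j$th component of $g_M$ is $W_{>j}^\top MW_{<j}^\top$.

Embed a narrower network by padding its matrices with zeros. For measurements padded in the same way, the fields $g_M$ are tangent to the embedded parameter space and agree with those of the narrower network. So do their brackets. It thus suffices to find, in two small architectures, one point where $Kx$, $Kx'$ and $[g_x,g_{x'}]G$ are independent. Independence then holds almost everywhere, since these vectors are polynomial in $\theta$.

**Case $n_0,n_N\ge2$.** We can embed the network with all widths equal to two. More generally, take all widths equal and all $W_j=I$. From $KM'=\sum_jW_{>j}W_{>j}^\top M'W_{<j}^\top W_{<j}$ we get

$$KM'=NM',\qquad(g_MK)M'=\tbinom N2\big((M+M^\top)M'+M'(M+M^\top)\big).$$

For $x=e_1e_1^\top$ and $x'=e_1e_2^\top$, equation (2) gives

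$$[g_x,g_{x'}]G=\tbinom N2\,(e_1e_2^\top-e_2e_1^\top).$$

This is independent of $Kx$ and $Kx'$. By homogeneity, independence also holds at $W_j=\alpha I$.

**Case $n_N=1$, $n_1\ge2$.** We can embed the network with widths $(n_0,\dots,n_N)=(3,2,1,\dots,1)$. Write $W:=W_1$, $a:=W_2^\top$ and $b:=W^\top a$. Let $c$ be the product of the remaining $N-2$ scalars. Then $G=cb$ and

$$K=c^2\big(|a|^2I+W^\top W\big)+|\nabla c|^2\,bb^\top.$$

Take all scalars equal to one, $a=e_1$, and $W$ with rows $e_1^\top,e_2^\top$. At this point $K=\operatorname{diag}(N,2,1)$. The field $g_x$ moves $(W,a,c)$ with velocity $(e_1x^\top,\,Wx,\,(N-2)x_1)$. Differentiating $K$ gives

$$\begin{aligned}(g_{e_1}K)e_2&=(4N-6)e_2,&(g_{e_2}K)e_1&=(2N-3)e_2,\\(g_{e_1}K)e_3&=(2N-2)e_3,&(g_{e_3}K)e_1&=(N-1)e_3.\end{aligned}$$

For $x=e_1$ and $x'=e_2+e_3$, the three vectors are

$$Ne_1,\qquad 2e_2+e_3,\qquad(2N-3)e_2+(N-1)e_3.$$

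Their determinant is $N\ne0$.

### F.3 The Set $E(\mathcal D)$

At any depth, $E(\mathcal D)$ contains the solution of every example $(x,y)$ with $0<\langle x,w_0\rangle<y$. To see this, let $f(s):=\langle x,E(sx)\rangle$. Homogeneity gives $\frac d{ds}|\theta|^2=2Nf$ and $f'\ge N^2f^2/|\theta|^2$ along the flow of $g_x$. While $f\le y$, the flow therefore cannot blow up, and

$$f'(s)\ge \frac{N^2f(0)^2}{|\theta_0|^2+2Nys}.$$

The right side has a divergent integral, so $f$ reaches $y$.

Now let $N=2$ and $n_1\ge n_0+n_2$. Define

$$T:=\begin{pmatrix}W_2\\W_1^\top\end{pmatrix},\qquad\hat M:=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

Then $\langle M,G\rangle=\frac12\operatorname{tr}(T^\top\hat MT)$. So $\Phi_M(T_0)=e^{\hat M}T_0$, which exists for all $M$.

For almost every $T_0$, the matrix $P:=T_0T_0^\top$ is positive definite. Let $\sigma$ be the largest singular value of $M$. Since $te^{2t}\ge-1$ for all real $t$,

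$$\langle M,E(M)\rangle=\tfrac12\operatorname{tr}\big(\hat Me^{2\hat M}P\big)\ge\tfrac12\big(\lambda_{\min}(P)\,\sigma e^{2\sigma}-\operatorname{tr}P\big).$$

For any target $w$, it follows that $\langle M,E(M)-w\rangle>0$ on a large sphere. Brouwer's theorem gives $M$ with $E(M)=w$. Also, $E(M)=w_0$ only for $M=0$, because $\langle M,E(sM)\rangle$ is strictly increasing in $s$ when $M\neq0$. Hence $E(\mathcal D)=\mathbb R^d\setminus\{w_0\}$.

The smooth map $E$ sends null sets to null sets. The remaining assertions now follow from Theorem 3. ∎

## Appendix G: Auxiliary Lemmas

**Normalization.** Let $\theta_0$ be regular and $K_0:=K(\theta_0)$. Replace $G$ by $K_0^{-1/2}(G-w_0)$, and each example $(x,y)$ by $(K_0^{1/2}x,\,y-\langle x,w_0\rangle)$. The loss is unchanged. We may therefore assume $w_0=0$ and $K(\theta_0)=I$ whenever convenient.

**Lemma 1.** *Let $\theta_0$ be regular, and let $\mathcal N$ be a neighborhood of it. There is $\delta>0$ such that for every $\delta$-close $S$, gradient flow stays in $\mathcal N$ and converges in $\mathcal N$ to a point of zero loss.*

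*Proof.* Normalize, and take a closed ball in $\mathcal N$ around $\theta_0$ on which $\|K-I\|\le1/(2\sqrt d)$. Let $w^*\in V_S\cap B_\delta(0)$ and $Q:=\sum_ix_ix_i^\top$, so that $v=-Q(w-w^*)$.

Work in an orthonormal eigenbasis of $Q$. Let $\Psi:=\sum_j|w_j-w_j^*|$, where the sum runs over positive eigenvalues. Let $\sigma$ hold the signs of $w_j-w_j^*$ at those indices, and zeros elsewhere. For almost every time at which the flow is in the ball,

$$\dot\Psi=\langle\sigma,Kv\rangle\le-\|v\|_1+\sqrt d\,\|K-I\|\,|v|\le-\tfrac12|v|.$$

Also $|\dot\theta|=\sqrt{v^\top Kv}\le2|v|$. So the length of the trajectory is at most $4\Psi(0)\le4\sqrt d\,\delta$.

For small $\delta$ the flow never leaves the ball, and it converges. The function $v$ converges and is integrable, so its limit is zero. Thus $Q(w-w^*)=0$ in the limit, which means $w\in V_S$. ∎

**Lemma 2.** *Let $\bar\theta$ be regular, and let $\bar X\in\mathbb R^{d\times2}$ have rank two. Fix the multiplicities of the two examples. Then the solution exists and is analytic in $(\theta_0,X,y)$ near $(\bar\theta,\bar X,\bar X^\top G(\bar\theta))$.*

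*Proof.* Let $\Lambda\succeq I$ be the diagonal matrix of multiplicities. Extend the flow holomorphically in $(\theta,X,y)$, keeping time real. The residual $r=y-X^\top G(\theta)$ satisfies $\dot r=-X^\top KX\Lambda r$.

On a small complex neighborhood, the Hermitian part of $X^\top KX$ is at least $\mu I$ for some $\mu>0$, and $|\dot\theta|\le C|r|$. There,

$$\tfrac d{dt}(r^*\Lambda r)\le-2\mu|\Lambda r|^2\le-2\mu\,r^*\Lambda r.$$

Trajectories that start in a smaller neighborhood have a small initial residual. They thus remain in the larger neighborhood and converge uniformly. A uniform limit of holomorphic maps is holomorphic. ∎

**Lemma 3.** *Let $\theta$ be regular and $u\ne0$, and suppose $\Phi_u(\theta)$ exists. Then the solution from $\theta$ on the example $(u,\langle u,E_\theta(u)\rangle)$ is $E_\theta(u)$.*

*Proof.* Let $f(s):=\langle u,E_\theta(su)\rangle$. The field $g_u$ is non-zero at $\theta$, and hence along its integral curve. So $f'=|g_u|^2>0$. The gradient flow trajectory is $\Phi_{s(t)u}(\theta)$, where $\dot s=f(1)-f(s)$ and $s(0)=0$. Thus $s(t)\to1$. ∎

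For the last lemma, give the variables of $\mathbb R^n$ positive weights. The *leading form* of a non-zero polynomial is its part of highest weight.

**Lemma 4.** *Let $\Gamma\subset\mathbb R^n$ be a connected analytic hypersurface. Call a non-zero linear form $\ell$ exceptional if some polynomial vanishing on $\Gamma$ has leading form $c\ell^k$, with $c\ne0$ and $k\ge1$. Up to scaling, there is at most one exceptional form.*

*Proof.* The polynomials vanishing on $\Gamma$ form a prime ideal, because $\Gamma$ is connected and analytic. If the ideal is zero, there is nothing to prove. Otherwise it contains an irreducible polynomial $q$.

The common zeros of two coprime polynomials have dimension at most $n-2$. So $q$ divides every element of the ideal. Leading forms are multiplicative, so the non-constant leading form of $q$ divides $c\ell^k$. By unique factorization, this determines $\ell$ up to scaling. ∎
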